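# How accurate can fast value iteration be? Optimal orders of convergence for a class of AK growth models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The fast value iteration (FVI) of Carpio and Kamihigashi iterates a dual Bellman operator on a finite grid, replacing each point off the grid by a single grid point. We determine how far its accuracy can be improved by the choice of this rounding rule and of the grid. We consider $N$-good AK models with discount factor $\beta$ and a diagonal technology with entries $a_i>1/\beta$. The error is the worst case over a class of smooth return functions and a compact set of states. On an evenly spaced grid with mesh $h$, an order of convergence greater than one is attainable if and only if all the numbers $\beta a_i$ are algebraic. The optimal order is then given by a Mahler measure, and it is less than two. For almost all technologies the optimal error is $h\exp(-\Theta(\sqrt{\log(1/h)}))$. Over all grids with $n$ points, the optimal error is of exact order $(\log n/n)^{2/N}$.

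**KEYWORDS** Dynamic programming; Legendre-Fenchel transform; lower bounds; Diophantine approximation; Mahler measure

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C39; 65Y20; 11J71; 11R06

## 1. Introduction

The use of Legendre-Fenchel duality in dynamic programming goes back to Bellman and Karush [1]. Carpio and Kamihigashi [4] turned it into an algorithm for infinite-horizon problems, fast value iteration (FVI), and left the estimation of its error open. Upper bounds proportional to the grid spacing have since been proved for related conjugate schemes [7,8]. For smooth data, second-order convergence is known for a single discrete conjugation [6] and for value iteration with piecewise affine interpolation [14]. Lower bounds are available for general Lipschitz stochastic problems [5], but we know of none for FVI.

An iteration of FVI updates each grid point by looking up the value at one grid point. In [4] this point is found by nearest-grid-point interpolation, but any other rule gives an iteration of the same cost. In this paper we find the best order of convergence over all such rules, first on evenly spaced grids and then on arbitrary grids.

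We work with AK models in which good $i$ has gross return $a_i>1/\beta$. The grid and the rule may depend on $\beta$ and the $a_i$, but not on the return function. The error is measured on a compact set of states, in the worst case over a class of smooth return functions. With one good, this class is described by bounds on absolute risk aversion.

On an evenly spaced grid with mesh $h$, the rule of [4] has error of exact order $h$, provided that $\beta a_i\ne2$ for some $i$. Whether a higher order is possible depends on arithmetic. If all the numbers $\beta a_i$ are algebraic, the optimal error is $h^\gamma$ up to a factor $\log^2(1/h)$, where

$$
\gamma=1+\frac{\log(1/\beta)}{\log(H^2/\beta)}\in(1,2)\tag{1}
$$

and $H$ is an explicit Mahler measure. If they are all rational, $H$ is their largest numerator, and this order is attained simply by rounding down. If one of them is transcendental, no rule has order greater than one. A free choice of the grid gives second-order accuracy up to a logarithmic factor, which we determine and show to be unavoidable.

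Arithmetic enters through the final conjugation in FVI, which takes a minimum over the grid. If rounding errors are kept essentially on one side, this minimum selects the few grid points whose orbits under the dual dynamics stay unusually close to the grid. Our main lemma shows that every accurate rule must rely on such points.

Sections 2 and 3 contain preliminaries on dynamic programming and on Diophantine approximation. Section 4 relates the error of FVI to its rounded orbits. The main theorems are in Section 5, examples are in Section 6, and Section 7 discusses the scope of the results.

## 2. Preliminaries I: dynamic programming

In this section we define the problems, the algorithm, and the error criterion. The (concave) conjugate of $f:\mathbb R^N_+\to\mathbb R$ is $f_*(p)=\inf_{x\ge0}\{p^{\mathsf T}x-f(x)\}$. For a continuous, bounded, concave function $u:\mathbb R^N_+\to\mathbb R$, let

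$$
\hat v(x_0)=\sup\Big\{\sum_{t=0}^\infty\beta^tu(c_t):\ x_{t+1}=A(x_t-c_t),\ \ c_t,x_{t+1}\in\mathbb R^N_+\Big\}.\tag{2}
$$

This is the problem of [4, Section 4] with $D=A$. The following assumption is in force except in Subsection 6.2.

**Assumption 2.1:** (i) $\beta\in(0,1)$. (ii) $A=\operatorname{diag}(a_1,\dots,a_N)$ with $\beta a_i>1$ for all $i$. (iii) The set $K$ of states is a compact box with nonempty interior contained in $\prod_i(\underline x_i,\infty)$, where $\underline x_i=2a_i\log(\beta a_i)/(a_i-1)^2$.

Part (ii) is the usual condition for sustained growth. Part (iii) keeps shadow prices inside the unit cube. Put $s_i=1/(\beta a_i)\in(0,1)$, $S=\operatorname{diag}(s_1,\dots,s_N)$, $w=u_*$, and $W=\hat v_*$. By [4, Theorem 4.1],

$$
W(p)=\sum_{t=0}^\infty\beta^tw(S^tp)\quad(p\in\mathbb R^N_+),\qquad \hat v=W_*.\tag{3}
$$

Let $\mathcal U$ be the set of continuous, bounded, concave $u$ such that $w$ is $C^2$ on $(0,1)^N$ and satisfies there

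$$
\tfrac12\log\frac1{p_i}\le\partial_iw(p)\le2\log\frac1{p_i},\qquad
\tfrac12\sum_i\frac{z_i^2}{p_i}\le-z^{\mathsf T}\nabla^2w(p)z\le2\sum_i\frac{z_i^2}{p_i}\tag{4}
$$

for all $i$ and all $z\in\mathbb R^N$. For $N=1$, it contains every increasing $C^2$ function with $u'(0)=1$ and $1/2\le-u''/u'\le2$. For any $N$ it contains $u^0(c)=-\sum_ie^{-c_i}$, for which $\partial_iw^0(p)=\max\{\log(1/p_i),0\}$. A superscript $0$ always refers to this return function.

Throughout, $C$ denotes a positive constant that depends only on $\beta,A,K$ and may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. Define

$$
\Delta_x(p)=p^{\mathsf T}x-W(p)-\hat v(x)\ge0 .
$$

By concavity, $\Delta_x(p)=0$ if $x=\nabla W(p)$. The proof of the next lemma is in the Appendix.

**Lemma 2.1:** *There is $\rho\in(0,1/4)$ such that the following hold for all $u\in\mathcal U$ and $x\in K$, with $Q=[\rho,1-\rho]^N$.*

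(a) *There is $\bar p(x)\in[2\rho,1-2\rho]^N$ with $\nabla W(\bar p(x))=x$. We have $\Delta_x(p)\gtrsim|p-\bar p(x)|^2$ on $[0,1]^N$ and $\Delta_x(p)\lesssim|p-\bar p(x)|^2$ on $Q$.*

(b) *For $p,q\in[0,1]^N$ we have $|w(q)-w(p)|\lesssim|q-p|^{1/2}$. If all $p_i>0$, then*

$$
-2\sum_i(p_i-q_i)^+\log\frac e{p_i}\le w(q)-w(p)\le2\sum_i(q_i-p_i)^+\log\frac e{p_i}.
$$

A *scheme* consists of a finite *grid* $\mathcal P\subset\mathbb R^N_+$ and an arbitrary map $g:\mathcal P\to\mathcal P$, called the *rule*. FVI solves the first of the equations

$$
b(p)=w(p)+\beta b(g(p)),\qquad v(x)=\min_{p\in\mathcal P}\{p^{\mathsf T}x-b(p)\}\tag{5}
$$

by iteration and returns $v$. Algorithm 1 of [4] uses a *nearest-point rule*, in which $g(p)$ is a grid point nearest to $Sp$. To isolate the discretization error, we assume that $w$ is evaluated exactly and that the iteration is run to convergence. The *error* of the scheme is

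$$
\operatorname{err}(\mathcal P,g)=\sup_{u\in\mathcal U}\ \max_{x\in K}|v(x)-\hat v(x)|.
$$

By (3) and (5), the difference $b(p)-W(p)$ equals

$$
E_p(w)=\sum_{t=1}^\infty\beta^t\big[w(g^t(p))-w(S^tp)\big],
$$

which is linear in $w$. All our estimates start from the identity

$$
v(x)-\hat v(x)=\min_{p\in\mathcal P}\{\Delta_x(p)-E_p(w)\}.\tag{6}
$$

For $h=1/m$ with $m\in\mathbb N$, the *evenly spaced grid* is $\mathcal P_h=\{0,h,\dots,1\}^N$.

**Lemma 2.2:** *Let $u\in\mathcal U$ and $\mathcal P\subset[0,1]^N$. Suppose that $|g(p)-Sp|\le r$ for all $p\in\mathcal P$.*

(a) *For all $p\in\mathcal P$ and $t\ge0$, we have $|g^t(p)-S^tp|\lesssim r$ and $|E_p(w)|\lesssim\sqrt r$.*

(b) *Let $\mathcal P=\mathcal P_h$ and $r=\sqrt N\,h$, with $h$ small. Then for $x\in K$ the minimum in (6) is attained in $Q$. For $p\in\mathcal P_h\cap Q$, the vectors $\delta_t=(g^t(p)-S^tp)/h$ satisfy $|\delta_t|\lesssim1$ and*

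$$
-Ch\sum_{t\ge1}\sum_it\beta^t\delta_{t,i}^-\le E_p(w)\le Ch\sum_{t\ge1}\sum_it\beta^t\delta_{t,i}^+.\tag{7}
$$

**Proof:** Induction gives $|g^t(p)-S^tp|\le r/(1-\max_is_i)$, so (a) follows from Lemma 2.1(b). In (b), we have $\Delta_x\gtrsim1$ at grid points outside $Q$, whereas $\Delta_x\lesssim h^2$ at some grid point and $|E_p(w)|\lesssim\sqrt h$ at all of them. Finally, (7) follows from Lemma 2.1(b), since $\log(e/(s_i^tp_i))\lesssim t$ for $p\in Q$ and $t\ge1$. ■

## 3. Preliminaries II: Diophantine approximation

In this section we study the integers whose orbits under multiplication by a fixed $s\in(0,1)$ stay close to $\mathbb Z$. Constants here depend on $s$ and $\beta$. Let $\|y\|$ be the distance from $y$ to $\mathbb Z$, and for $\eta>0$ let

$$
\mathcal B(s,\eta)=\{j\in\mathbb Z:\ \|s^tj\|\le\eta\beta^{-t}\text{ for all }t\ge0\}.
$$

Suppose that $s$ is algebraic, with primitive minimal polynomial $f(z)=f_dz^d+\dots+f_0\in\mathbb Z[z]$ and $f_d>0$. Letting $\sigma$ run over the embeddings of $\mathbb Q(s)$ in $\mathbb C$, define

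$$
H(s)=f_d\prod_{\sigma\ne\mathrm{id}}\max\{1/\beta,|\sigma s|\},\qquad\kappa(s)=\frac{\log H(s)}{\log(1/\beta)}.\tag{8}
$$

Thus $H(s)$ is $\beta$ times the Mahler measure of $f(z/\beta)$. If $s$ is rational, $H(s)$ is its denominator. In all cases

$$
H(s)\ge|f_0|/s\ge1/s>1.\tag{9}
$$

**Lemma 3.1:** *Let $s$ be algebraic and let $\eta$ be sufficiently small.*

(a) *Every nonzero $j\in\mathcal B(s,\eta)$ satisfies $|j|\gtrsim\eta^{-\kappa(s)}$.*

(b) *Every real number is within $C\eta^{-\kappa(s)}$ of $\mathcal B(s,\eta)$.*

For a polynomial $P(z)=\sum_te_tz^t$, put $L(P)=\sum_t|e_t|$ and $L_\beta(P)=\sum_t|e_t|\beta^{-t}$. We call $s$ *typical* if there is $C$ such that

$$
|P(s)|\ge\exp\big(-C(1+\deg P+\log L(P))^2\big)\quad\text{for all nonzero }P\in\mathbb Z[z].\tag{10}
$$

Nesterenko [10] proved that Lebesgue-almost every real number is typical.

**Lemma 3.2:** (a) *If $s$ is transcendental, then for each $n\ge1$ there is $P_n\in\mathbb Z[z]$ of degree less than $n$ with $L_\beta(P_n)\le e^{Cn}$ and $0<|P_n(s)|\lesssim2^{n-n^2}$.*

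(b) *If $s$ is typical and $k\in\mathbb N$ is large, then every real number is within $e^{Ck^2}$ of $\mathcal B(s,\beta^k)$.*

Both lemmas are proved in the Appendix by classical methods. The use of integer recurrences and traces in Lemma 3.1 goes back to Pisot [12]. Lemma 3.2(b) is a quantitative form of the Fourier proof of Kronecker's theorem [2].

## 4. Rounded orbits

In this section we show that the error of a scheme is governed by how well its orbits $g^t(p)$ follow the exact orbits $S^tp$. A general rule could visit points in the wrong order, or arrange for errors at different dates to cancel. The next lemma shows that accurate schemes must nevertheless follow many exact orbits date by date.

**Lemma 4.1:** *There are a closed cube $I=\prod_iI_i\subset(0,1)^N$ with nonempty interior and constants $\epsilon_0,C_0>0$ with the following property. Suppose that $0<\epsilon\le\epsilon_0$ and $\operatorname{err}(\mathcal P,g)\le\epsilon$. Then for every $y\in I$ there is $p\in\mathcal P$ such that $|p-y|\le C_0\sqrt\epsilon$ and, for all $i$,*

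$$
|g^t(p)_i-s_i^tp_i|\le C_0\epsilon\beta^{-t}\quad\text{whenever }(\beta s_i)^t\ge C_0\epsilon.\tag{11}
$$

**Proof:** *Step 1: choice of $p$.* The Hessian of $W^0$ is negative definite on $(0,1)^N$. Hence $\nabla W^0$ is a diffeomorphism onto an open set, which contains $K$ by Lemma 2.1. On this set $\hat v^0$ is $C^2$, with gradient $(\nabla W^0)^{-1}$. Choose nondegenerate closed cubes $I\subset\operatorname{int}I'$ and $I'\subset(0,1)^N$ with $\nabla W^0(I')\subset\operatorname{int}K$.

Let $y\in I$ and $x=\nabla W^0(y)$, and let $p$ attain the minimum defining $v^0(x)$. For $x'\in K$,

$$
p^{\mathsf T}(x'-x)\ge v^0(x')-v^0(x)\ge y^{\mathsf T}(x'-x)-C|x'-x|^2-2\epsilon .
$$

Taking $x'-x$ of length $\sqrt\epsilon$ in the direction of $y-p$ gives $|p-y|\lesssim\sqrt\epsilon$. In particular, $p\in I'$ if $\epsilon_0$ is small. Since $p$ attains the minimum in (6) and $\Delta_x(p)\ge0$,

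$$
E_p(w^0)\ge-\epsilon.\tag{12}
$$

*Step 2: the same $p$ is accurate for nearby return functions.* Fix $i$ and write $s=s_i$, $z_t=s^tp_i$, and $q_t=g^t(p)_i$. Let $\mu$ be the sum over $t\ge1$ of point masses $\beta^t$ at $q_t$. Define $\nu$ likewise with $z_t$ in place of $q_t$.

Call $\phi\in C^2([0,\infty))$ a *test function* if it is constant near $0$ and vanishes on a neighbourhood of $[1,\infty)$. Put $[\phi]=\sup_zz|\phi''(z)|$. We claim that

$$
\Big|\int\phi\,d\mu-\int\phi\,d\nu\Big|\lesssim\epsilon[\phi].\tag{13}
$$

By scaling we may assume that $[\phi]=\theta$, where $\theta\le1/2$ is a small constant. Then $|\phi'(z)|\le\theta\log(1/z)$ on $(0,1)$. The functions $w^\pm(q)=w^0(q)\pm\phi(q_i)$ therefore satisfy (4). They are continuous, concave, nondecreasing, and constant in each variable beyond $1$. Their conjugates

$$
u^\pm(c)=\min_{q\in[0,1]^N}\{q^{\mathsf T}c-w^\pm(q)\},\qquad c\in\mathbb R^N_+,
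$$

are continuous, bounded, and concave, with $(u^\pm)_*=w^\pm$. Thus $u^\pm\in\mathcal U$.

By (3), $|\nabla W^\pm(p)-\nabla W^0(p)|\le\theta|\nabla W^0(p)|$. So $x^\pm=\nabla W^\pm(p)$ lies in $K$ if $\theta$ is small enough, uniformly in $p\in I'$. Applying (6) to $u^\pm$ at $x^\pm$ gives $E_p(w^\pm)\le\epsilon$. Subtracting (12), we obtain $\pm\int\phi\,d(\mu-\nu)\le2\epsilon$, which proves (13).

*Step 3: the orbit visits the right places in the right order.* For $t\ge1$ define

$$
U_t=(s^{1/4}z_t,\,s^{-1/4}z_t),\qquad Z_t=[s^{-1/4}z_t,\,s^{-3/4}z_t].
$$

From right to left, $Z_1,U_1,Z_2,U_2,\dots$ are disjoint adjacent intervals.

Take two smooth step functions that decrease from $1$ to $0$, one on $[z_t,s^{-1/4}z_t]$ and the other on $[s^{-3/4}z_t,z_{t-1}]$. Choosing them as dilates of fixed functions, we have $[\phi]\lesssim s^{-t}$ for both. Both have $\nu$-integral $\beta^t/(1-\beta)$. For $z\in Z_t$, the indicators of $[0,z)$ and $[0,z]$ lie between them. Hence (13) shows that

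$$
\mu([0,z))\ \text{ and }\ \mu([0,z])\ \text{ both equal }\ \frac{\beta^t}{1-\beta}+O(\epsilon s^{-t})\qquad(z\in Z_t).\tag{14}
$$

In particular,

$$
\mu(Z_t)=O(\epsilon s^{-t}),\qquad\mu(U_t)=\beta^t+O(\epsilon s^{-t}).\tag{15}
$$

We show by induction that $q_t\in U_t$ whenever $t\ge1$ and $(\beta s)^t\ge C_0\epsilon$, provided that $C_0$ is large. Suppose that $q_l\in U_l$ for $1\le l<t$.

By (14), the half-line to the right of $U_t$ has $\mu$-mass $\sum_{1\le l<t}\beta^l+O(\epsilon s^{-t})$. It already contains $q_1,\dots,q_{t-1}$. If it also contained $q_t$, we would have $\beta^t\lesssim\epsilon s^{-t}$.

Next fix $R\in\mathbb N$ with $\beta^R\le\beta(1-\beta)$. The part of $[0,\infty)$ to the left of $U_t$ is the union of

$$
Z_{t+1},\ U_{t+1},\ \dots,\ U_{t+R-1},\ Z_{t+R},\ [0,s^{-1/4}z_{t+R}).
$$

By (14) and (15), each of these sets has mass at most $\beta^{t+1}+O(\epsilon s^{-t})$. If one of them contained $q_t$, we would again have $\beta^t\lesssim\epsilon s^{-t}$. Both cases are excluded for large $C_0$, so $q_t\in U_t$.

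*Step 4: proof of (11).* The case $t=0$ is trivial. For $t\ge1$ take $\phi(z)=(z-z_t)\chi(z/z_t)$, where $\chi$ is a fixed smooth function equal to $1$ on $[s^{1/4},s^{-1/4}]$ and supported in $[s^{3/4},s^{-3/4}]$. Then $[\phi]\lesssim1$, $|\phi|\lesssim s^t$, and $\int\phi\,d\nu=0$.

The support of $\phi$ lies in $Z_{t+1}\cup U_t\cup Z_t$. By (15), this set carries $\mu$-mass $O(\epsilon s^{-t})$ apart from the mass $\beta^t$ at $q_t\in U_t$. Hence $\int\phi\,d\mu=\beta^t(q_t-z_t)+O(\epsilon)$. Now (11) follows from (13), after enlarging $C_0$. ■

**Corollary 4.2:** *Suppose that $0<\epsilon\le\epsilon_0$ and $\operatorname{err}(\mathcal P_h,g)\le\epsilon$. Then, for each $i$, every point of the interval $I_i/h$ is within $C_0\sqrt\epsilon/h$ of $\mathcal B(s_i,C_0\epsilon/h)$.*

**Proof:** Take $p$ from Lemma 4.1 and put $j=p_i/h$. If $(\beta s_i)^t\ge C_0\epsilon$, then $\|s_i^tj\|\le C_0(\epsilon/h)\beta^{-t}$ by (11), since $g^t(p)_i/h$ is an integer. Otherwise the same bound follows from $\|s_i^tj\|\le s_i^t/h$. ■

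We now prove a converse, using a rule that rounds down unless the next grid point above is very close. Define $\alpha_i>0$ by $s_i^{\alpha_i}=\beta$. For $0<\eta\le1/2$, let $g_\eta$ act on the $i$th coordinate of $\mathcal P_h$ by

$$
hj\ \mapsto\ h\lfloor s_ij+\tau_i(j)\rfloor,\qquad
\tau_i(j)=\min\Big\{\frac12,\ \frac{2\eta}\beta\Big(\frac3{h(j+1)}\Big)^{\alpha_i}\Big\}.\tag{16}
$$

This is a rule, since $0\le\lfloor s_ij+\tau_i(j)\rfloor\le j$.

**Lemma 4.3:** *Let $h$ be small and $G\le h^{-3/4}$. Suppose that, for each $i$, we have $\eta\ge h^{\alpha_i}$ and every real number is within $G$ of $\mathcal B(s_i,\eta)$. Then*

$$
\operatorname{err}(\mathcal P_h,g_\eta)\lesssim h\eta\log^2(1/\eta)+h^2G^2.
$$

**Proof:** Let $p\in\mathcal P_h\cap Q$. Fix a coordinate, drop its index, and write its orbit as $hj_t$, so that $\delta_t=j_t-s^tj_0$. Since $-1<j_{t+1}-sj_t\le\tau(j_t)$, we have $|\delta_t|\le1/(1-s)$. It follows that $h(j_t+1)\gtrsim s^t$, and hence $\tau(j_t)\lesssim\eta\beta^{-t}$. From $\delta_{t+1}\le s\delta_t+\tau(j_t)$ we obtain $\beta^t\delta_t^+\lesssim\min\{\beta^t,\eta\}$. Since

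$$
\sum_{t\ge1}t\min\{\beta^t,\eta\}\lesssim\eta\log^2(1/\eta),
$$

Lemma 2.2(b) and (6) give $\hat v-v\lesssim h\eta\log^2(1/\eta)$ on $K$.

For the opposite inequality, let $x\in K$. Choose $p$ with $p_i/h\in\mathcal B(s_i,\eta)$ and $|p_i-\bar p_i(x)|\le hG$ for all $i$. Then $p\in\mathcal P_h\cap Q$ and $\Delta_x(p)\lesssim h^2G^2$. In a fixed coordinate, let $n_t$ be an integer nearest to $s^tj_0$. We claim that $j_t=n_t$ as long as $\beta^t>4\eta$.

Suppose that $j_t=n_t$ and $\beta^{t+1}>4\eta$. Then $|n_{t+1}-sn_t|\le2\eta\beta^{-t-1}<1/2$. Also $\beta^t\ge h^\alpha$, so $s^t\ge h$ and $h(n_t+1)\le3s^t$. By (16), $\tau(n_t)\ge2\eta\beta^{-t-1}$. Therefore $0\le sn_t+\tau(n_t)-n_{t+1}<1$, which means that $j_{t+1}=n_{t+1}$.

The claim and the bound $|\delta_t|\lesssim1$ give $\beta^t|\delta_t|\lesssim\min\{\beta^t,\eta\}$ for all $t$. Now (6) and (7) give the required upper bound on $v(x)-\hat v(x)$. ■

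## 5. The accuracy of fast value iteration

### 5.1. The best rule on an evenly spaced grid

Let $\mathcal E(h)=\min_g\operatorname{err}(\mathcal P_h,g)$, where the minimum is over all maps $g:\mathcal P_h\to\mathcal P_h$. This number is positive, since $v^0$ is piecewise affine and $\hat v^0$ is strictly concave on $K$.

**Theorem 5.1:** *Under Assumption 2.1, the optimal error over $\mathcal U$ and $K$ behaves as follows.*

(a) *Suppose that all $s_i$ are algebraic. Define $\gamma$ by (1) with $H=\max_iH(s_i)$. Then for all small $h$,*

$$
h^\gamma\lesssim\mathcal E(h)\lesssim h^\gamma\log^2(1/h).
$$

(b) *Suppose that some $s_i$ is transcendental. Then there are arbitrarily small $h$ with*

$$
\mathcal E(h)\ge h\exp\big(-C\sqrt{\log(1/h)}\big).
$$

(c) *Suppose that all $s_i$ are typical, as is the case for almost every $(s_1,\dots,s_N)$. Then for all small $h$,*

$$
h\exp\big(-C\sqrt{\log(1/h)}\big)\le\mathcal E(h)\le h\exp\big(-C^{-1}\sqrt{\log(1/h)}\big).
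$$

*In particular, $\mathcal E(h)=O(h^{1+\theta})$ for some $\theta>0$ if and only if all $\beta a_i$ are algebraic. The upper bounds are attained by rules of the form (16).*

**Proof:** Write $\epsilon=\mathcal E(h)$.

(a) Let $\kappa=\max_i\kappa(s_i)$, so that $\gamma=1+1/(1+2\kappa)$. For the upper bound take $\eta=h^{1/(1+2\kappa)}$. By (9), $\kappa\ge1/\alpha_i$, so $\eta\ge h^{\alpha_i}$ for all $i$. By Lemma 3.1(b), Lemma 4.3 applies with $G\asymp\eta^{-\kappa}\le h^{-1/2}$. Since $h\eta=h^2\eta^{-2\kappa}=h^\gamma$, the upper bound follows.

For the lower bound we may assume that $\epsilon\le h^\gamma$, so that $\epsilon/h$ is small. Choose $i$ with $\kappa(s_i)=\kappa$, and put $M=C_0\sqrt\epsilon/h$. Apply Corollary 4.2 to two points of $I_i/h$ at distance $3M$. The difference of the resulting integers is a nonzero element of $\mathcal B(s_i,2C_0\epsilon/h)$ of absolute value at most $5M$. Lemma 3.1(a) gives $\sqrt\epsilon/h\gtrsim(\epsilon/h)^{-\kappa}$, that is, $\epsilon\gtrsim h^\gamma$.

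(b) Let $s=s_i$ be transcendental. We first show that, for small $h$ and any $P\in\mathbb Z[z]$,

$$
h^{4/5}\le|P(s)|\le h^{3/5}\quad\Longrightarrow\quad\epsilon\gtrsim h/L_\beta(P).\tag{17}
$$

Since $L_\beta(P)\ge1$, we may assume that $\epsilon\le h$. The interval $I_i/h$ has length $\gtrsim1/h$, so it contains a point $z$ with $\|zP(s)\|=1/2$. By Corollary 4.2 there is $j\in\mathcal B(s,C_0\epsilon/h)$ with $|j-z|\le C_0h^{-1/2}$. Then $|(j-z)P(s)|\le C_0h^{1/10}$, and so

$$
1/4\le\|jP(s)\|\le C_0(\epsilon/h)L_\beta(P).
$$

This proves (17).

Now take $P_n$ from Lemma 3.2(a) and put $1/h=\lceil|P_n(s)|^{-3/2}\rceil$. For large $n$, (17) applies and $n^2\lesssim\log(1/h)$. Since $L_\beta(P_n)\le e^{Cn}$, statement (b) follows.

(c) Let $s=s_1$. By Lemma 3.2(a) and (10), $\log(1/|P_n(s)|)\asymp n^2$ for large $n$. For any small $h$ we can therefore choose $n\asymp\sqrt{\log(1/h)}$ with $h^{1/5}\le|P_n(s)|\le h^{1/C}$. The least $l$ with $|P_n(s)|^l\le h^{3/5}$ is bounded by a constant, and $P=P_n^l$ satisfies the hypothesis of (17). Since $L_\beta(P)\le L_\beta(P_n)^l$, the lower bound follows.

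For the upper bound take $k=\lfloor\theta\sqrt{\log(1/h)}\rfloor$ and $\eta=\beta^k$. If the constant $\theta>0$ is small, Lemma 3.2(b) allows us to apply Lemma 4.3 with $G=h^{-1/4}$. We obtain $\epsilon\lesssim hk^2\beta^k+h^{3/2}$, as required. ■

### 5.2. Two simple rules

The next result concerns the rule of [4] and plain rounding down. Its bounds hold for each return function and at each state, not only in the worst case.

**Theorem 5.2:** *Under Assumption 2.1, the following hold on $\mathcal P_h$ for all small $h$, all $u\in\mathcal U$, and all $x\in K$.*

(a) *If $s_i\ne1/2$ for some $i$, then any nearest-point rule gives $\hat v(x)-v(x)\asymp h$.*

(b) *If all $s_i$ are rational, then the rule $g(p)_i=h\lfloor s_ip_i/h\rfloor$ gives $0\le v(x)-\hat v(x)\lesssim h^\gamma\log(1/h)$, with $\gamma$ as in Theorem 5.1(a).*

**Proof:** (a) The bound $\hat v-v\lesssim h$ follows from (6) and Lemma 2.2(b).

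For the reverse bound, fix $k\in\mathbb N$ and $\theta>0$ with $2\theta<|s_i-1/2|$. For each coordinate $l$, the integers $j$ with $\|s_l^tj\|\le\theta$ for all $t\le k$ have bounded gaps. Indeed, the closure of $\mathbb Z(s_l,\dots,s_l^k)$ in $(\mathbb R/\mathbb Z)^k$ is compact, so it is covered by the $\theta$-neighbourhoods of finitely many of these multiples. Choose such an integer $j_l^*$ within a bounded distance of $\bar p_l(x)/h$, and let $n_{t,l}$ be the integer nearest to $s_l^tj_l^*$.

Define offsets as follows. If $s_i>1/2$, put $o_t=1$ for all $t$. If $s_i<1/2$, put $o_0=-1$ and $o_t=0$ for $t\ge1$. Let $p_i=h(j_i^*+o_0)$ and $p_l=hj_l^*$ for $l\ne i$. For $t<k$ we have

$$
|s_ln_{t,l}-n_{t+1,l}|\le2\theta,\qquad|s_io_t-o_{t+1}|\le\min\{s_i,1-s_i\}<\tfrac12-2\theta .
$$

Hence, up to date $k$, the rounded orbit of $p$ is $h(n_{t,i}+o_t)$ in coordinate $i$ and $hn_{t,l}$ in the other coordinates.

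For $t\ge1$ the number $o_t-s_i^to_0$ is positive, and for $t=1$ it equals $\min\{s_i,1-s_i\}$. Thus $\delta_{t,l}\ge-\theta$ for all $t\le k$ and all $l$, while $\delta_{1,i}\ge\min\{s_i,1-s_i\}-\theta$. We estimate the term $t=1$ of $E_p(w)$ by (4) and the others as in (7). This gives

$$
E_p(w)\ge h\,(C^{-1}-C\theta-Ck\beta^k),
$$

with $C$ independent of $k$ and $\theta$. Fix $k$ large and $\theta$ small. Then $E_p(w)\gtrsim h$ and $\Delta_x(p)\lesssim h^2$, so (6) completes the proof of (a).

(b) Here $g^t(p)\le S^tp$, so $E_p(w)\le0$ for all $p$, and $v\ge\hat v$. Choose $k$ with $\beta^k\asymp h^{\gamma-1}$. Let $p_i/h$ be a multiple of $H(s_i)^k$ nearest to $\bar p_i(x)/h$. No rounding occurs in the first $k$ steps, so $\delta_t=0$ for $t\le k$. By (6) and (7),

$$
v(x)-\hat v(x)\lesssim h^2H^{2k}+hk\beta^k\lesssim h^\gamma\log(1/h).\qquad■
$$

### 5.3. Arbitrary grids

We now optimize the grid as well. Let $\mathcal E_n$ be the infimum of $\operatorname{err}(\mathcal P,g)$ over all schemes with $|\mathcal P|\le n$. Let $\mathcal E_n^{\mathrm{box}}$ be the same infimum with $\mathcal P$ restricted to Cartesian products. Such box grids are the ones required by the linear-time Legendre transform [9] used in [4].

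**Theorem 5.3:** *Under Assumption 2.1, for all large $n$,*

$$
\mathcal E_n\asymp\Big(\frac{\log n}n\Big)^{2/N},\qquad\mathcal E_n^{\mathrm{box}}\asymp\frac{(\log n)^2}{n^{2/N}}.
$$

*Both orders are attained by nearest-point rules on suitable grids.*

**Proof:** For the upper bounds, choose $T\asymp\log(1/h)$ with $\max_is_i^T\le h^4$. Let $\mathcal P$ be either $\bigcup_{t=0}^TS^t\mathcal P_h$ or the product of the coordinate projections of this union. These grids have $O(h^{-N}\log(1/h))$ and $O(h^{-N}\log^N(1/h))$ points, respectively.

Both grids contain $\mathcal P_h$, and in particular the origin. For each $p\in\mathcal P$, the point $Sp$ becomes a grid point when some coordinates of size at most $h^4$ are replaced by zero. A nearest-point rule therefore gives $|E_p(w)|\lesssim h^2$ by Lemma 2.2(a). By (6) and Lemma 2.1(a), its error is $O(h^2)$. Expressing $h$ in terms of $n$ gives the upper bounds.

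For the lower bounds, let a scheme with at most $n$ points have error $\epsilon$. We may assume that $\epsilon\le n^{-1/N}$, so that $\epsilon$ is small and $\log(1/\epsilon)\gtrsim\log n$. Shrink the cube $I$ of Lemma 4.1 so that $\max I_i/\min I_i<s_i^{-1/2}$ for all $i$. Let $Y_i\subset I_i$ be an arithmetic progression with step $5C_0\sqrt\epsilon$ and $|Y_i|\gtrsim\epsilon^{-1/2}$. Let $T\asymp\log(1/\epsilon)$ now be the largest integer with $(\beta\min_is_i)^T\ge\sqrt\epsilon$.

For $y\in\prod_iY_i$, let $p^y$ be the grid point given by Lemma 4.1. Then

$$
|s_i^{-t}g^t(p^y)_i-y_i|\le2C_0\sqrt\epsilon\qquad(0\le t\le T).
$$

For small $\epsilon$, the number $g^t(p^y)_i$ therefore determines $t$, by the choice of $I_i$. It then determines $y_i$, by the choice of $Y_i$. So the grid points $g^t(p^y)$ are all distinct, and

$$
n\gtrsim\epsilon^{-N/2}\log(1/\epsilon).
$$

Moreover, each coordinate takes $\gtrsim\epsilon^{-1/2}\log(1/\epsilon)$ values on $\mathcal P$. For a box grid this gives $n\gtrsim\epsilon^{-N/2}\log^N(1/\epsilon)$. Since $\log(1/\epsilon)\gtrsim\log n$, both lower bounds follow. ■

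## 6. Examples

### 6.1. The one-good model

Table 1 lists the optimal order on evenly spaced grids for $N=1$ and $\beta=1/2$. It is computed from (1), (8), and Theorem 5.1.

**Table 1.** Supremum of the exponents $\gamma'$ with $\mathcal E(h)=O(h^{\gamma'})$.

| $a_1$ | minimal polynomial of $s_1$ | $H$ | order |
|---|---|---|---|
| $8/3$ | $4z-3$ | $4$ | $6/5$ |
| $2\sqrt2$ | $2z^2-1$ | $4$ | $6/5$ |
| $\pi$ | none | – | $1$ |
| $1+\sqrt5$ | $z^2+z-1$ | $2$ | $4/3$ |
| $4$ | $2z-1$ | $2$ | $4/3$ |

For a common annual calibration, $\beta=0.96$ and $a_1=1.05$, we have $s_1=125/126$ and $\gamma\approx1.004$. In this case no rule improves appreciably on first order. A real gain within FVI requires a different grid, such as those in the proof of Theorem 5.3.

### 6.2. A problem without growth

Consider case (a) of the experiment in [4, Subsection 6.2], in which $A$ and $D$ are identity matrices and $\beta=9/10$. Assumption 2.1(ii) fails here. The problem is separable, so it suffices to treat one good. We have $s=10/9$ and $w'(p)=(10-p/2)^+$ for $p\ge0$.

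Use a grid $\{0,h,2h,\dots\}$ whose last point is at least $20$, and send points beyond the grid to the last point. Let $x$ range over a compact subset of $(1,\infty)$. Since $W'(18)=1$, the shadow price $\bar p(x)$ ranges over a compact subset of $(0,18)$. Fix $k$ such that $s^k\bar p(x)>21$ for all these $x$, and let $j$ be a multiple of $9^k$ nearest to $\bar p(x)/h$. As $W'$ is locally Lipschitz on $(0,\infty)$, we have $\Delta_x=O(h^2)$ at both $hj$ and $h(j-1)$.

Under the nearest-point rule, the orbit of $h(j-1)$ is $h(s^tj-1)$ up to date $k$. It exceeds the exact orbit by $h(s^t-1)$. Afterwards both orbits lie in $[20,\infty)$, where $w$ is constant. Since $w'(s\bar p(x))>0$, (6) gives $\hat v(x)-v(x)\gtrsim h$.

Under rounding down, $E_p(w)\le0$ for all $p$, with equality at $p=hj$. Hence $0\le v(x)-\hat v(x)\lesssim h^2$, although our constant contains the large factor $9^{2k}$.

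In this example rounding down is of second order because the dual orbit stops mattering after $k$ steps. In the growth models of Section 5 it matters at every date, which is the source of the lower bounds.

## 7. Concluding comments

We have determined the optimal order of convergence of FVI for diagonal AK models with growth and return functions in $\mathcal U$. On evenly spaced grids it depends on the arithmetic of the numbers $\beta a_i$ and is always less than two. On optimal grids the arithmetic disappears, but a logarithmic factor remains.

The minimax lower bounds apply to every scheme of the form (5) that is chosen independently of the return function. They do not apply to interpolation between several grid values, or to a scheme tuned to one return function.

A factor $\log^2(1/h)$ separates the bounds in Theorem 5.1(a), and we have not found the constant in the exponent in Theorem 5.1(c). We have also not treated technologies that permute the goods, which are allowed in [4].

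## Appendix

### A.1 Proof of Lemma 2.1

(a) By (4), the series (3) can be differentiated twice term by term on $(0,1)^N$. Since $\beta s_i=1/a_i$, we obtain

$$
\tfrac12\partial_iW^0\le\partial_iW\le2\partial_iW^0,\qquad
\partial_iW^0(p)=\frac{a_i}{a_i-1}\log\frac1{p_i}+\frac{\underline x_i}2,
$$

as well as $-z^{\mathsf T}\nabla^2W(p)z\asymp\sum_iz_i^2/p_i$.

By Assumption 2.1(iii), for small $\rho$ we have $\partial_iW(p)>x_i$ when $p_i=2\rho$ and $\partial_iW(p)<x_i$ when $p_i=1-2\rho$, uniformly in $u$ and $x$. Hence $p^{\mathsf T}x-W(p)$ attains its minimum over $[2\rho,1-2\rho]^N$ at an interior point $\bar p(x)$, where $\nabla W=x$. The bounds on $\Delta_x$ in the open cube follow from Taylor's theorem. They extend to the closed cube because $w$ and $W$, being finite, concave, and upper semicontinuous there, are continuous [13, Theorem 10.2].

(b) Change one coordinate at a time and use $0\le\partial_iw\le2\log(1/p_i)$. The first bound follows from $\log(1/z)\le z^{-1/2}$. For the second, note that the mean of $\log(1/z)$ between $q_i$ and $p_i$ is at most its mean over $[0,p_i]$, which is $\log(e/p_i)$. Boundary points are again handled by continuity. ■

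### A.2 Proof of Lemma 3.1

Let $\mathcal O$ be the ring of integers of $\mathbb Q(s)$, and let $\mathfrak d=\{\xi\in\mathcal O:\xi s\in\mathcal O\}$ be the denominator ideal of $s$. Its norm is $f_d$; see [3, Section 1.6]. Unique factorization of ideals gives $\mathfrak d^k=\{\xi\in\mathcal O:\xi s^k\in\mathcal O\}$. Write $H=H(s)$ and $r_\sigma=\max\{1/\beta,|\sigma s|\}$.

(a) Let $j\in\mathcal B(s,\eta)$ be nonzero. Let $n_t$ be an integer nearest to $s^tj$, and put $e_t=n_t-s^tj$. Let $k$ be the largest integer with $L(f)\eta\beta^{-k-d}<1$. Then $k\ge0$ for small $\eta$, and $\beta^k\asymp\eta$. For $0\le t\le k$, the integer $\sum_lf_ln_{t+l}=\sum_lf_le_{t+l}$ has absolute value less than one, so it vanishes.

Write $f(z)=(z-s)\sum_{l=0}^{d-1}\omega_lz^l$, and put $\xi_t=\sum_l\omega_ln_{t+l}$. Then

$$
\xi_{t+1}-s\xi_t=\sum_lf_ln_{t+l}=0\qquad(0\le t\le k),
$$

so $\xi_k=s^k\xi_0$. Each $\omega_l$ is an integer polynomial in $s$ of degree exactly $d-1-l$. Thus the $\omega_l$ form a basis of $\mathbb Q(s)$, and $\xi_0\ne0$ because $n_0=j\ne0$.

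Fix a positive integer $m_0$ with all $m_0\omega_l\in\mathcal O$. Both $m_0\xi_0$ and $m_0\xi_0s^k$ lie in $\mathcal O$, so $m_0\xi_0\in\mathfrak d^k$. Therefore

$$
\prod_\sigma|\sigma\xi_0|\gtrsim f_d^k.\tag{A1}
$$

For $\sigma\ne\mathrm{id}$ we have $\sum_l\sigma(\omega_l)s^l=f(s)/(s-\sigma s)=0$. Hence $\sigma\xi_t=\sum_l\sigma(\omega_l)e_{t+l}$, and $|\sigma\xi_t|\lesssim\beta^{k-t}$. Taking $t=0$ and $t=k$ gives $|\sigma\xi_0|\lesssim r_\sigma^{-k}$. Also $|\xi_0|\lesssim|j|$. By (A1), $|j|\gtrsim H^k\asymp\eta^{-\kappa(s)}$.

(b) Let $k\ge0$. We use Minkowski's theorem in the following form [11, Theorem I.5.3]. Given positive bounds, one for each embedding and equal for complex conjugate embeddings, a nonzero ideal contains a nonzero element within these bounds as soon as their product exceeds a fixed constant times the norm of the ideal. Since $H^k\prod_{\sigma\ne\mathrm{id}}r_\sigma^{-k}=f_d^k$, there is a nonzero $\lambda\in\mathfrak d^k$ with $|\lambda|\lesssim H^k$ and $|\sigma\lambda|\le r_\sigma^{-k}$ for $\sigma\ne\mathrm{id}$.

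Let $z\in\mathbb R$. Since $\mathcal O$ is a full lattice in $\mathbb Q(s)\otimes\mathbb R$, there is $\zeta\in\mathcal O$ with $|\zeta-z/\lambda|\lesssim1$ and $|\sigma\zeta|\lesssim1$ for $\sigma\ne\mathrm{id}$. Then $\xi=\lambda\zeta\in\mathfrak d^k$ satisfies $|\xi-z|\lesssim H^k$ and $|\sigma\xi|\lesssim r_\sigma^{-k}$ for $\sigma\ne\mathrm{id}$. The integer $j=\operatorname{Tr}\xi$ is therefore within $CH^k$ of $z$.

For $t\le k$, the trace of $\xi s^t$ is an integer, so

$$
\|s^tj\|\le\Big|\sum_{\sigma\ne\mathrm{id}}\sigma(\xi)\big((\sigma s)^t-s^t\big)\Big|\lesssim\sum_{\sigma\ne\mathrm{id}}r_\sigma^{t-k}\lesssim\beta^{k-t}.
$$

For $t>k$ the bound $\|s^tj\|\le\beta^{k-t}$ is trivial. Thus $j\in\mathcal B(s,C\beta^k)$. Taking the least $k$ with $C\beta^k\le\eta$ completes the proof. ■

### A.3 Proof of Lemma 3.2

(a) There are $2^{n^2}$ polynomials of degree less than $n$ with coefficients in $\{0,\dots,2^n-1\}$. Their values at $s$ are distinct and lie in $[0,2^n/(1-s)]$. Let $P_n$ be the difference of two whose values are closest. Then $0<|P_n(s)|\lesssim2^{n-n^2}$ and $L_\beta(P_n)\le n(2/\beta)^n$.

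(b) Let $R=\lceil\beta^{-3k}\rceil$. By the binomial theorem,

$$
F(j)=\prod_{t=1}^k\cos^{2R}(\pi s^tj)=\sum_P\lambda_P\exp\big(2\pi\sqrt{-1}\,P(s)j\big),
$$

where $P$ runs over the integer polynomials $\sum_{t=1}^ke_tz^t$ with $|e_t|\le R$. The coefficients $\lambda_P$ are nonnegative and sum to one, and $\lambda_0\ge(2R+1)^{-k}\ge e^{-Ck^2}$.

For $P\ne0$, apply (10) to $P$ minus the integer nearest to $P(s)$. This gives $\|P(s)\|\ge e^{-Ck^2}$. The mean of the corresponding exponential over $M$ consecutive integers has modulus at most $1/(2M\|P(s)\|)$. Hence the mean of $F$ over any $M$ consecutive integers is at least $\lambda_0/2$, provided that $M\ge e^{Ck^2}$ with $C$ large enough.

On the other hand, $|\cos\pi y|\le\exp(-\pi^2\|y\|^2/2)$. So if $\|s^tj\|>\beta^k$ for some $1\le t\le k$, then $F(j)\le\exp(-\beta^{-k})<\lambda_0/2$ for large $k$. Any $M$ consecutive integers therefore include one with $\|s^tj\|\le\beta^k$ for all $t\le k$. This integer belongs to $\mathcal B(s,\beta^k)$. ■
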